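\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\IF}{\mathcal{IF}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inlaw}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{\textbf{A coupling proof of the limit law of robust Wald-type tests
in GLM with random design}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Wald-type tests built on minimum density power divergence estimators
in a generalized linear model (GLM) with random covariates. The main theorem of
Basu, Ghosh, Mandal, Mart\'{\i}n and Pardo on these tests gives a non-central
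chi-square limit under a local alternative with shrinking point contamination.
We give a short and complete proof. The contaminated sample is coupled with a
null sample, and one application of Fatou's lemma to a single pair of
observations controls the difference between them. The only limit theorems for
sums that are needed are the law of large numbers and the central limit theorem
for one fixed distribution. The argument also yields the existence of consistent
roots and allows unbounded influence functions. Its conditions are verified for
Poisson regression.
\end{abstract}

\section{Introduction}

A test designed for a parametric model is of limited use if a few stray
observations can change its level or its power. A standard way to measure this
sensitivity is to let both the distance from the null hypothesis and the
proportion of outliers be of order $n^{-1/2}$, and to compute the limiting
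probability of rejection (Hampel et al., 1986). This paper is about how to carry
out that computation simply in generalized linear models (GLMs).

In a GLM with random design the observations are independent and identically
distributed (IID) copies of $Z=(Y,X)$. The covariate $X\in\mathbb{R}^k$ has law
$G$, and given $X=x$ the response has density
\[
f_\eta(z)=\exp\left\{\frac{y\theta-b(\theta)}{a(\phi)}+c(y,\phi)\right\},
\qquad g(b'(\theta))=x^T\beta,\qquad z=(y,x),
\]
with respect to a $\sigma$-finite measure $\lambda$. Here $g$ is the link
function, and the parameter is $\eta=(\beta^T,\phi)^T$, or $\eta=\beta$ when
$\phi$ is known. We write $H_\eta$ for the law of $Z$, which has density $f_\eta$
with respect to $\nu=\lambda\otimes G$, and $\E_\eta$ for its expectation.

Basu et al.\ (1998) introduced the minimum density power divergence estimator
(MDPDE), and Ghosh and Basu (2016) adapted it to GLMs. Fix a tuning parameter
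$\alpha\geq0$, which we omit from the notation, and let
$u_\eta=\partial\log f_\eta/\partial\eta$. The MDPDE $\widehat\eta$ is a zero of
the sample average of
\[
\Psi(z,\eta)=\int u_\eta(y',x)f_\eta^{1+\alpha}(y',x)\,d\lambda(y')
-u_\eta(z)f_\eta^{\alpha}(z).
\]
The integral is the conditional mean of $u_\eta f_\eta^\alpha$ given $X=x$, so
\begin{equation}
\E_\eta\Psi(Z,\eta)=0. \label{unbiased}
\end{equation}

Wald-type tests based on the MDPDE were proposed by Basu et al.\ (2016), and
their behavior under contamination was studied by Ghosh et al.\ (2016). Versions
for particular models range from logistic regression (Basu et al., 2017) to
queues (Barik, 2026). GLMs with random design are treated by Basu et al.\ (2018).
Their central result, Theorem 8, says that the test statistic has a non-central
chi-square limit when the sample is drawn from
\begin{equation}
H_n=(1-\epsilon_n)H_{\eta_n}+\epsilon_n\wedge_{z_t},
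\qquad \epsilon_n=\epsilon/\sqrt n, \label{Hn}
\end{equation}
where $\epsilon\geq0$, $\wedge_{z_t}$ is the unit mass at $z_t=(y_t,x_t)$, and
$\eta_n=\eta_0+d/\sqrt n$ approaches a null value $\eta_0$. Their null
distribution, local power and power influence function follow from it.

The difficulty is that the sampling distribution changes with $n$. Basu et al.\
(2018) center the estimator at the value $T(H_n)$ of the MDPDE functional. They
use, without proof, a central limit theorem about this moving center and an
expansion of $T(H_n)$; the result they cite for asymptotic normality (Maronna et
al., 2006, Theorem 10.7) concerns a fixed distribution. There are three
established ways to handle such sequences. The first is local asymptotic
normality with Le Cam's third lemma (Rieder, 1994; Kohl et al., 2010). It needs
contiguity, which fails if $\epsilon>0$ and $z_t$ is not an atom of $H_{\eta_0}$,
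because the sample then contains $z_t$ with probability tending to one. The second
is Fr\'echet differentiability of $T$ (Clarke, 1986), which Heritier and Ronchetti
(1994) used for robust Wald tests. It gives uniformity over whole neighborhoods,
but it needs a bounded influence function. Here $\Psi$ can be unbounded for every
$\alpha$: in the normal linear model it grows like $\|x\|$ along $y=x^T\beta+1$.
The third, and the closest to ours, is to redo M-estimation for triangular arrays,
with a uniform law of large numbers and a central limit theorem along the sequence
of laws, as in the theory of local misspecification (Newey, 1985).

Our purpose is to prove the theorem without any of this apparatus. We center at
$\eta_n$, where (\ref{unbiased}) gives the mean of the estimating function
exactly, so that $T(H_n)$ never appears. We then obtain the sample from $H_n$ by
altering a vanishing fraction of a sample from $H_{\eta_0}$. One bound, on a
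single pair of observations, shows that the alteration shifts the normalized
estimating function by a constant and leaves its slope unchanged in the limit.
The individual devices are classical. The coupling is the usual one for pointwise
convergent densities (Thorisson, 2000, Chapter 1), and our use of Fatou's lemma is
that of Pratt (1960). Normalized sums were compared through a single summand by
Mallows (1972) and, for the bootstrap, by Bickel and Freedman (1981). Finding the
root by a contraction is a form of the inverse function argument of Foutz (1977).
Our contribution is to combine them into a proof of this theorem.

Section \ref{sec2} treats the estimator and Section \ref{sec3} the test. The whole
proof consists of Lemma \ref{lem}, Theorems \ref{est} and \ref{main}, and formula
(\ref{IF}). Section \ref{sec4} deduces the level and power influence functions,
Section \ref{sec5} checks the conditions for Poisson regression, and Section
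\ref{sec6} discusses the scope of the argument.

\section{Properties of the MDPDEs under Shrinking Contamination}\label{sec2}

Let $\|\cdot\|$ denote the Euclidean or the operator norm. Put
$\dot\Psi=\partial\Psi/\partial\eta^T$ and
\[
J(\eta)=\E_\eta\dot\Psi(Z,\eta),\qquad
K(\eta)=\E_\eta\left[\Psi(Z,\eta)\Psi(Z,\eta)^T\right],\qquad
\Sigma(\eta)=J(\eta)^{-1}K(\eta)\left(J(\eta)^{-1}\right)^T.
\]
A matrix written without its argument is evaluated at $\eta_0$. Basu et al.\
(2018) leave their regularity conditions implicit. We assume the following
throughout, for $\eta$ in some open ball about $\eta_0$ and for all $z$ in the
sample space, which includes $z_t$.
\begin{enumerate}
\item[(C1)] $f_\eta(z)$ and $\Psi(z,\eta)$ are continuously differentiable in
$\eta$.
\item[(C2)] $J(\eta)$ and $K(\eta)$ are finite, and they are continuous and
nonsingular at $\eta_0$.
\item[(C3)] $\|\dot\Psi(z,\eta)\|\leq D(z)<\infty$, where $\E_\eta D(Z)$ is finite
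and continuous at $\eta_0$.
\end{enumerate}
Condition (C2) is the usual justification for putting $\Sigma(\widehat\eta)$ in
the test statistic. Conditions (C1) and (C3) are the classical smoothness and
domination conditions for M-estimators, together with the continuity of
$\E_\eta D$. Remark \ref{dqm} shows that this continuity can be dropped under the
standard assumption of local power theory.

\subsection{Asymptotic Distribution}

In this section $\eta_n$ is any sequence tending to $\eta_0$, at any rate, and
$H_n$ is given by (\ref{Hn}). Let $B_n$ be the closed ball with center $\eta_n$
and radius $\rho_n$, where $\rho_n\to0$. All statements are for $n$ sufficiently
large. We begin with one observation.

\begin{lemma}\label{lem}
There are $Z\sim H_{\eta_0}$ and $Z_n\sim H_n$ on a common probability space such
that, for any $\rho_n\to0$, the variable
\[
R_n=\|\Psi(Z_n,\eta_n)-\Psi(Z,\eta_0)\|^2
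+\sup_{\eta\in B_n}\|\dot\Psi(Z_n,\eta)-\dot\Psi(Z,\eta_0)\|
\]
satisfies $\E R_n\to0$.
\end{lemma}

\begin{proof}
Let $q_n=(1-\epsilon_n)\min(1,f_{\eta_n}/f_{\eta_0})$. Then $q_n\to1$ pointwise,
and $dH_n-q_n\,dH_{\eta_0}$ is a nonnegative measure. Draw $Z\sim H_{\eta_0}$ and
an independent uniform variable $U$ on $(0,1)$. Set $Z_n=Z$ if $U\leq q_n(Z)$, and
otherwise draw $Z_n$ from that measure, normalized. Then $Z_n\sim H_n$, and almost
surely $Z_n=Z$ for all large $n$. Hence $R_n\to0$ almost surely, by (C1).

Put $S_n=2\|\Psi(Z_n,\eta_n)\|^2+D(Z_n)$ and $S=2\|\Psi(Z,\eta_0)\|^2+D(Z)$. Then
$R_n\leq S_n+S$ and $S_n\to S$ almost surely. By (C2) and (C3),
\[
\E S_n=(1-\epsilon_n)\left\{2\tr K(\eta_n)+\E_{\eta_n}D\right\}+O(\epsilon_n)
\longrightarrow\E S<\infty.
\]
Fatou's lemma for $S_n+S-R_n\geq0$ gives $2\E S\leq2\E S-\limsup\E R_n$.
\end{proof}

Take IID copies $(Z_{0i},Z_{ni},R_{ni})$, $1\leq i\leq n$, of $(Z,Z_n,R_n)$. The
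$Z_{ni}$ form a sample from $H_n$, and we may take them to be the data. The
$Z_{0i}$ form a sample from $H_{\eta_0}$. Write
$\Psi_n(\eta)=n^{-1}\sum_i\Psi(Z_{ni},\eta)$. We call $\widehat\eta$ a
\emph{consistent root} if $\widehat\eta\to\eta_0$ in probability and
$\Psi_n(\widehat\eta)=0$ with probability tending to one. As usual for an equation
that may have several solutions, the asymptotic theory refers to such a root.

\begin{theorem}\label{est}
Under $H_n$ a consistent root exists, and every consistent root satisfies
\begin{equation}
\sqrt n(\widehat\eta-\eta_n)
=-J^{-1}\left\{\frac1{\sqrt n}\sum_{i=1}^n\Psi(Z_{0i},\eta_0)
+\epsilon\Psi(z_t,\eta_0)\right\}+o_P(1). \label{expansion}
\end{equation}
In particular,
$\sqrt n(\widehat\eta-\eta_n)\inlaw
\mathcal{N}\left(-\epsilon J^{-1}\Psi(z_t,\eta_0),\Sigma\right)$.
\end{theorem}

\begin{proof}
The vector $n^{-1/2}\sum_i\{\Psi(Z_{ni},\eta_n)-\Psi(Z_{0i},\eta_0)\}$ has mean
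$\epsilon\Psi(z_t,\eta_n)$, by (\ref{unbiased}). Its summands are IID, so its
covariance matrix has trace at most $\E R_n\to0$. Therefore
\begin{equation}
\sqrt n\,\Psi_n(\eta_n)=\frac1{\sqrt n}\sum_{i=1}^n\Psi(Z_{0i},\eta_0)
+\epsilon\Psi(z_t,\eta_0)+o_P(1). \label{value}
\end{equation}
Also, by Markov's inequality and the law of large numbers,
\begin{equation}
\sup_{\eta\in B_n}\|\dot\Psi_n(\eta)-J\|
\leq\frac1n\sum_{i=1}^nR_{ni}
+\Big\|\frac1n\sum_{i=1}^n\dot\Psi(Z_{0i},\eta_0)-J\Big\|=o_P(1). \label{slope}
\end{equation}

Let $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$. The roots of $\Psi_n$ are the
fixed points of $F_n(\eta)=\eta-J^{-1}\Psi_n(\eta)$. By (\ref{slope}), $F_n$ has
Lipschitz constant $\kappa_n=o_P(1)$ on $B_n$. By (\ref{value}), it moves the
center of $B_n$ by $s_n=-J^{-1}\Psi_n(\eta_n)=O_P(n^{-1/2})$. So, with probability
tending to one, $\kappa_n\leq1/2$ and $\|s_n\|\leq\rho_n/2$. On this event $F_n$
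is a contraction of $B_n$ into itself, and its iterates converge to the only root
$\widetilde\eta$ in $B_n$. This proves existence. Moreover,
\[
\|\widetilde\eta-\eta_n-s_n\|=\|F_n(\widetilde\eta)-F_n(\eta_n)\|
\leq\kappa_n\|\widetilde\eta-\eta_n\|.
\]
This gives first $\|\widetilde\eta-\eta_n\|\leq2\|s_n\|$ and then
$\widetilde\eta-\eta_n=s_n+o_P(n^{-1/2})$, which by (\ref{value}) is
(\ref{expansion}) for $\widetilde\eta$. Given any consistent root $\widehat\eta$,
let $\rho_n$ tend to zero so slowly that $P(\widehat\eta\in B_n)\to1$. Then
$\widehat\eta=\widetilde\eta$ with probability tending to one. The last assertion
follows from the central limit theorem for the IID vectors $\Psi(Z_{0i},\eta_0)$.
\end{proof}

\subsection{The Shift as an Influence Function}

The MDPDE functional $T(H)$ is the solution near $\eta_0$ of
$\int\Psi(z,\eta)\,dH(z)=0$. Its influence function $\IF(z_t)$ is the derivative
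of $T((1-s)H_{\eta_0}+s\wedge_{z_t})$ at $s=0$. By (C1) and (C3), the map
\[
(s,\eta)\longmapsto(1-s)\E_{\eta_0}\Psi(Z,\eta)+s\Psi(z_t,\eta)
\]
is continuously differentiable. At $(0,\eta_0)$ it vanishes and has partial
derivatives $\Psi(z_t,\eta_0)$ and $J$. The implicit function theorem gives
\begin{equation}
\IF(z_t)=-J^{-1}\Psi(z_t,\eta_0), \label{IF}
\end{equation}
so the limiting mean in Theorem \ref{est} is $\epsilon\,\IF(z_t)$. (The minus sign
is missing from equation (8) of Basu et al.\ (2018); their formula for Poisson
regression agrees with (\ref{IF}).)

\section{Wald-type Test Statistics under Local Alternatives and
Contamination}\label{sec3}

Consider the composite null hypothesis $m(\eta)=0$, where $m$ is continuously
differentiable with values in $\mathbb{R}^r$ and
$M(\eta)=\partial m(\eta)^T/\partial\eta$ has rank $r$. From now on
$m(\eta_0)=0$.

\begin{definition}
With $V(\eta)=M(\eta)^T\Sigma(\eta)M(\eta)$, the Wald-type statistic is
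\[
W_n=n\,m(\widehat\eta)^TV(\widehat\eta)^{-1}m(\widehat\eta).
\]
The test of nominal level $\alpha_0\in(0,1)$ rejects when $W_n$ exceeds
$\chi^2_{r,\alpha_0}$, the upper $\alpha_0$ quantile of $\chi^2_r$.
\end{definition}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let the sample be drawn from $H_n$ with $\eta_n=\eta_0+d/\sqrt n$, and let
$\widehat\eta$ be a consistent root. Put
\[
h=M^T\{d+\epsilon\,\IF(z_t)\},\qquad\delta=h^TV^{-1}h.
\]
\begin{enumerate}
\item[i)] $W_n\inlaw\chi^2_r(\delta)$, the chi-square law with $r$ degrees of
freedom and non-centrality $\delta$.
\item[ii)] The power satisfies
\[
\lim_{n\to\infty}P(W_n>\chi^2_{r,\alpha_0})=\Pi(\delta)
:=\sum_{v=0}^\infty\frac{\delta^ve^{-\delta/2}}{2^vv!}\,
P(\chi^2_{r+2v}>\chi^2_{r,\alpha_0}).
\]
\end{enumerate}
More generally, if $\eta_n\to\eta_0$ and $\sqrt n\,m(\eta_n)\to d^*$, both
statements hold with $h=d^*+\epsilon M^T\IF(z_t)$.
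\end{theorem}

\begin{proof}
The first case is the general one with $d^*=M^Td$. Let $M_n$ be the average of
$M(\cdot)$ over the segment from $\eta_n$ to $\widehat\eta$. By continuity,
$M_n\to M$ and $V(\widehat\eta)\to V$ in probability, and $V$ is positive
definite. Theorem \ref{est}, formula (\ref{IF}) and Slutsky's lemma give
\[
\sqrt n\,m(\widehat\eta)=\sqrt n\,m(\eta_n)+M_n^T\sqrt n(\widehat\eta-\eta_n)
\inlaw\mathcal{N}(h,V).
\]
Hence $W_n\inlaw W=\|\xi+V^{-1/2}h\|^2$ with $\xi\sim\mathcal{N}(0,I_r)$, which is
i). For $s\geq0$, completing the square in the Gaussian integral gives
\[
\E e^{-sW}=(1+2s)^{-r/2}\exp\left\{-\frac\delta2+\frac{\delta}{2(1+2s)}\right\}
=\sum_{v=0}^\infty\frac{\delta^ve^{-\delta/2}}{2^vv!}(1+2s)^{-(r+2v)/2}.
\]
This identifies the law of $W$ as the familiar Poisson mixture of the laws
$\chi^2_{r+2v}$. It has no atoms, so ii) follows from i).
\end{proof}

Parts i) and ii) are Theorem 8 of Basu et al.\ (2018). Taking $\epsilon=0$ gives
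both parts of their Theorem 6, and taking also $d=0$ gives the null distribution
in their Theorem 2. The next remark concerns only the hypotheses.

\begin{remark}\label{dqm}\upshape
If $\eta_n=\eta_0$, the continuity of $\E_\eta D$ is not used. If
$\eta_n=\eta_0+d/\sqrt n$, it can be replaced by differentiability in quadratic
mean. Precisely, suppose of $\E_\eta D$ only that $\E_{\eta_0}D<\infty$, and
suppose that $\Delta_n=\sqrt n(f_{\eta_n}^{1/2}-f_{\eta_0}^{1/2})$ converges in
$L^2(\nu)$. Let $N_n=\{f_{\eta_n}>4f_{\eta_0}\}$. Each point, including $z_t$,
eventually lies outside $N_n$, and $nf_{\eta_n}\leq4\Delta_n^2$ on $N_n$. Thus
$nH_n(N_n)\leq4\int_{N_n}\Delta_n^2\,d\nu\to0$, and with probability tending to
one no observation falls in $N_n$. Dominated convergence gives
$\E_{\eta_n}[D1_{N_n^c}]\to\E_{\eta_0}D$. The proof of Lemma \ref{lem} therefore
applies once the supremum in $R_n$ and the term $D(Z_n)$ in $S_n$ are multiplied
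by $1\{Z_n\notin N_n\}$. Then (\ref{value}) is unchanged and the inequality in
(\ref{slope}) holds with probability tending to one, so Theorems \ref{est} and
\ref{main} remain true.
\end{remark}

\section{Robustness of the Level and the Power}\label{sec4}

The power influence function (PIF) is the derivative of the limiting power with
respect to $\epsilon$ at $\epsilon=0$. The level influence function (LIF) is the
same derivative when $d=0$. Write $A=MV^{-1}M^T$ and
$\tau_v=P(\chi^2_{r+2v}>\chi^2_{r,\alpha_0})$.

\begin{corollary}
In the setting of Theorem \ref{main},
\[
\mathcal{PIF}(z_t)=K_r^*(d^TAd)\,d^TA\,\IF(z_t),\qquad
K_r^*(s)=\sum_{v=0}^\infty\frac{s^ve^{-s/2}}{2^vv!}(\tau_{v+1}-\tau_v),
\]
and $\mathcal{LIF}(z_t)=0$. As $\epsilon\to0$, the limiting level is
\begin{equation}
\alpha_0+\frac{\epsilon^2}2(\tau_1-\alpha_0)\,\IF(z_t)^TA\,\IF(z_t)
+O(\epsilon^4). \label{level}
\end{equation}
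\end{corollary}

\begin{proof}
The function $\Pi$ is entire, with $\Pi(0)=\tau_0=\alpha_0$ and $2\Pi'=K_r^*$.
Substitute
$\delta=d^TAd+2\epsilon\,d^TA\,\IF(z_t)+\epsilon^2\,\IF(z_t)^TA\,\IF(z_t)$ and
expand in $\epsilon$.
\end{proof}

\begin{remark}\upshape
The first-order formulas agree with Theorem 9 of Basu et al.\ (2018). That theorem
also asserts that the level influence functions of all higher orders vanish, and
this is incorrect. Indeed $\tau_1>\alpha_0$ and
$\E_{\eta_0}[\IF(Z)^TA\,\IF(Z)]=\tr(A\Sigma)=r$, so the quadratic term in
(\ref{level}) is positive for some $z_t$. An expansion of this form was obtained
by Heritier and Ronchetti (1994).
\end{remark}

\section{Application: Poisson Regression with Random Covariates}\label{sec5}

Let $Y$ given $X=x$ be Poisson with mean $\mu=e^{x^T\beta}$ and probabilities
$p_j=e^{-\mu}\mu^j/j!$. Suppose that $\E XX^T$ is nonsingular and that
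$\E e^{s\|X\|}<\infty$ for all $s$. This covers the normal covariates, with or
without an intercept, used by Basu et al.\ (2018). We check (C1)--(C3) for every
$\alpha\geq0$. Here
\begin{align*}
\Psi(z,\beta)&=\Big\{\sum_{j\geq0}(j-\mu)p_j^{1+\alpha}-(y-\mu)p_y^\alpha\Big\}x,\\
\dot\Psi(z,\beta)&=\Big\{\sum_{j\geq0}\left[(1+\alpha)(j-\mu)^2-\mu\right]
p_j^{1+\alpha}+\left[\mu-\alpha(y-\mu)^2\right]p_y^\alpha\Big\}xx^T.
\end{align*}
Both series converge locally uniformly in $\mu$, which gives (C1). For
$\|\beta-\beta_0\|<1$ we have $\mu\leq\bar\mu:=e^{(\|\beta_0\|+1)\|x\|}$. Since
$p_j\leq1$, we may take
\[
D(z)=\left\{(3+\alpha)\bar\mu+\alpha(y^2+\bar\mu^2)\right\}\|x\|^2.
\]
Its conditional mean given $X=x$ is continuous in $\beta$ and is bounded by a
constant multiple of the $G$-integrable function $\bar\mu^2\|x\|^2$. Dominated
convergence gives (C3). Finally,
\[
J(\beta)=\int\sum_{j\geq0}(j-\mu)^2p_j^{1+\alpha}\,xx^T\,dG(x),\qquad
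K(\beta)=\int\operatorname{Var}\left[(Y-\mu)p_Y^\alpha\mid X=x\right]xx^T\,dG(x).
\]
Both scalar weights are continuous in $\beta$ and lie in $(0,\bar\mu]$. The
variance is positive because $(j-\mu)p_j^\alpha$ takes both signs. Thus both
matrices are continuous and positive definite, which is (C2). Theorem \ref{main}
therefore holds at every contamination point in
$\{0,1,2,\ldots\}\times\mathbb{R}^k$.

\section{Concluding remarks}\label{sec6}

The coupling explains the form of the non-centrality parameter. Let
$\widehat\eta^{\,0}$ be a consistent root computed from the null sample
$Z_{01},\ldots,Z_{0n}$, and let $\eta_n=\eta_0+d/\sqrt n$. Applying
(\ref{expansion}) to both samples and subtracting, we find
\[
\sqrt n(\widehat\eta-\widehat\eta^{\,0})\longrightarrow d+\epsilon\,\IF(z_t)
\quad\text{in probability}.
\]
To first order, the local alternative and the outliers translate the null estimate
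by a fixed vector.

Beyond (C1)--(C3), the proof uses only the positivity of $f_\eta$ and the identity
(\ref{unbiased}). It therefore applies unchanged to other smooth unbiased
estimating equations for IID data. Like the original theorem, it concerns a fixed
contamination point and makes no claim of uniformity in $z_t$. It is also local:
whether the global minimizer of the divergence is a consistent root depends on the
model away from $\eta_0$, and is a separate question.

\end{document}
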